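# Spurious Valleys Are Common for Deep ReLU Networks until the Width Is Linear in the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

It is proved that deep ReLU networks have strict spurious local minima on typical data, even when they have quadratically more parameters than samples. Fix an input dimension $d\ge2$, a number $L\ge2$ of hidden layers, and a data distribution whose labels are noisy on some open set of inputs. With probability tending to one over $N$ samples, the network of width $m$, where $3\sqrt N\le m\le cN$, has exponentially many local minima that are strict up to rescaling of neurons. Their risk is within $O(m/N)$ of that of the best constant predictor, although the infimum of the risk is zero. This holds for the squared loss and for the cross-entropy loss. Width $N$ excludes spurious valleys, so the critical width has order $N$ for every such distribution. The proof finds many copies of one finite labelled pattern in the sample and uses them to immobilize all hidden neurons at once.

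## 1 Introduction

Liu [1] asked whether deep ReLU networks have spurious local minima for any practical dataset and network. The minima constructed in [1–5] lie on plateaus: the parameters can move in many directions without changing the risk. Such a minimum need not be a trap, since a path along the plateau may reach a point where the risk decreases.

The real traps are *spurious valleys*, which cannot be left without increasing the risk. They disappear when the width reaches the sample size $N$ [6–8]. This is far beyond what interpolation needs, because two hidden layers of width $O(\sqrt N)$ can fit any labels [9]. The known examples showing that width of order $N$ is necessary are shallow and use specially designed data [8, 10]. One could therefore hope that, on typical data, a deep network loses its spurious valleys once it has many more parameters than samples, or at least that the remaining valleys have low risk.

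In this paper both hopes are shown to be false. For every noisy regression or classification problem in a broad class, and every fixed depth, strict local minima persist up to width $cN$. At that width the network has order $N^2$ parameters. The risk at these minima is essentially that of a network that has learned nothing.

Section 2 reviews related work and Section 3 fixes the notation. Section 4 explains the mechanism on five samples. Section 5 states the results and Section 6 proves them.

## 2 Related Work

Non-strict spurious local minima exist for general datasets, in shallow networks [2] and in deep networks [1, 3–5]. Absence of spurious valleys or bad basins for wide networks was proved in [6–8]; see [11] for a survey. For one hidden layer, the requirement on the width is nearly sharp for particular datasets [10], and for particular labels and activations [8].

Several results suggest that typical data behave better. A spin glass analogy predicts that the local minima of large networks have low risk [12]. Under mild overparameterization, most activation regions contain no bad differentiable local minimum [13, 14]. Spurious minima of shallow teacher–student models are studied in [15–17]. Those works concern the population risk, so they do not compare the width with the sample size.

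Some ideas used below have earlier sources. Minima held in place by the kink of the ReLU appear in [10, 18], and optimality conditions with multipliers at the kinks appear in [19]. Recovering weights from the crossings of zero sets is the idea behind [20, 21]. The rapidly decaying neurons of Section 6.5 are modelled on the fundamental functions of spline interpolation [22].

The closest works are [1] and [10]. The differences are the following.

1. Unlike those of [1], the minima found here are strict, and each is surrounded by a barrier.
2. Unlike in [10], neither the inputs nor the labels are designed.
3. The networks are deep. In fixed dimension, the ratio of parameters to samples is bounded in [10], whereas here it grows linearly in $N$.

## 3 Notations and Preliminaries

### 3.1 Notations

Let $\sigma(z)=\max(z,0)$. A function on the samples is identified with its vector of values, and $\mathbf 1$ is the constant vector. A finitely supported signed measure is *orthogonal* to a function if it integrates that function to zero. The unit mass at $u$ is written $\mathbf e_u$.

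### 3.2 Deep ReLU Networks

A network with hidden widths $m_1,\dots,m_L$ computes
$$h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\sigma(z^l),\qquad f_\theta=a\cdot h^L+a_0 .$$
The parameter $\theta$ collects all weights and biases. The empirical risk is $R(\theta)=\frac1N\sum_i\ell(f_\theta(x_i),y_i)$.

The loss is either $\frac12(f-y)^2$, or $\log(1+e^f)-yf$ with $y\in\{0,1\}$. In both cases $\partial_f\ell=\Psi(f)-y$, where $\Psi$ is the identity or the sigmoid. The *residuals* are $r_i=\Psi(f_\theta(x_i))-y_i$. The infimum of the risk over constant predictors is $R_{\rm const}$.

### 3.3 Definitions: Strict Local Minima and Spurious Valleys

A *rescaling* multiplies the incoming weights and bias of a hidden neuron by a positive number, and divides its outgoing weights by that number. It does not change $f_\theta$. A parameter is *normalized* if all incoming vectors $(W^l_{j,\cdot},b^l_j)$ have unit norm.

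A **strict local minimum** is a parameter that can be rescaled to a strict local minimum of $R$ on the set of normalized parameters.

A **spurious valley** is a path component of a sublevel set $\{R\le\alpha\}$ on which the infimum of $R$ exceeds $\inf_\theta R$.

## 4 A Motivating Example

Suppose that five samples at $t=-2,-1,0,1,2$ have residuals $\frac12,-1,1,-1,\frac12$. These residuals are orthogonal to every function that is affine on each side of $0$. On the other hand,
$$\sum_i r_i\,\sigma(t_i-s)=\tfrac12|s|\qquad(|s|<1).$$

Thus the five samples exert no force on a neuron that is affine across them. A neuron whose kink lies at the middle sample is held there, provided that the output increases with that neuron. The neuron may belong to any layer, and many neurons may be held by the same sample.

A neuron in a network of width $m$ has about $m$ weights, so about $m$ samples are needed to hold it. A random dataset contains order $N$ approximate copies of any fixed local pattern, which is the right number. The difficulty is that all neurons must share these copies, while each copy is only accurate to a fixed precision. The errors of $m$ neurons must not add up. For this reason each neuron will be of order one on a single copy, and will decay geometrically along the others.

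## 5 Main Results

### 5.1 Assumptions

**Assumption 1 (data).** The samples are independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$, where $d\ge2$. The pair has finite second moments, and the law of $x$ has no atoms. There are a nonempty open set $O\subset\mathbb R^d$ and numbers $y_-<\mathbb Ey<y_+$ with the following property. For every $\eta>0$ there is $p>0$ such that
$$\mathbb P\big(x\in A,\ |y-y_\pm|<\eta\big)\ge p\,\mathrm{vol}(A)\quad\text{for both signs and all Borel }A\subset O .$$

The last condition holds for binary classification whenever both classes have densities bounded below on a common ball. It also holds for regression with Gaussian noise whenever, on some ball, the input density is bounded below and the target function is bounded.

### 5.2 Theorems

**Theorem 1.** Let Assumption 1 hold, and fix $L\ge2$ and $\Lambda\ge1$. There are $c,C>0$, depending only on the distribution, $L$ and $\Lambda$, such that the following holds with probability tending to one as $N\to\infty$.

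For every $m$ with $C\le m\le cN$ and all widths $m_1,\dots,m_L\in[m,\Lambda m]$, the risk has at least $2^{cm}$ strict local minima with pairwise different predictions on the sample. Each of them satisfies
$$R(\theta)\ge R_{\rm const}-Cm/N .$$

**Theorem 2.**

(a) In Theorem 1, suppose also that $m\ge3\sqrt N$. Then $\inf R=0$, and each of these minima lies in its own spurious valley. Each has an open neighbourhood from which no path of non-increasing risk goes below $R_{\rm const}-Cm/N$.

(b) If the inputs are distinct and all hidden widths are at least $N$, there is no spurious valley.

Hence the width beyond which spurious valleys disappear lies between $cN$ and $N$. Part (b) adapts a known argument [6, 7] and is included for completeness.

The constant $c$ given by the proof is very small, and no lower bound on the height of the barriers is claimed.

### 5.3 Proof Sketch

1. **Give a certificate for strictness.** It consists of backpropagated signals with multipliers at the kinks.
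2. **Design a template network of constant size.** Its *main* neurons describe a block of the large network on its own copy. Its *tail* neurons describe all other blocks on that copy.
3. **Design a labelled pattern** that holds every template neuron, as in Section 4.
4. **Find order $N$ copies** of the pattern in thin parallel slabs.
5. **Construct the weights.** Each neuron passes exactly through prescribed samples in every copy. The second layer is inactive on all samples outside the copies.
6. **Verify the certificate**, with errors that do not grow with the number of copies.

## 6 Proofs

### 6.1 A certificate for strictness

The *pins* of a neuron are the samples at which its preactivation is zero.

Let $J$ be a nonempty set of samples at which all second-layer preactivations are negative. These samples share one output for all parameters near $\theta$. Keep one of them, called $*$, give it the residual $\sum_{i\in J}r_i$, and delete the others. Inner products are taken over the remaining samples.

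**Lemma 1.** Suppose there are vectors $\delta^l_j$ such that the following conditions hold, where
$$g^L_j=a_jr,\qquad g^l_j=\sum_kW^{l+1}_{kj}\delta^{l+1}_k\quad(l<L).$$

- **(C1)** $\delta^l_j=g^l_j$ where $z^l_j>0$, $\ \delta^l_j=0$ where $z^l_j<0$, and $0<\delta^l_j<g^l_j$ at the pins.
- **(C2)** $\delta^l_j$ is orthogonal to $\mathbf 1$ and to every $h^{l-1}_k$.
- **(C3)** The vector $(W^l_{j,\cdot},b^l_j)$ is nonzero. It spans the space of all $(w,b)$ such that $w\cdot h^{l-1}+b$ vanishes at the pins of this neuron.
- **(C4)** The vectors $\mathbf 1,h^L_1,\dots,h^L_{m_L}$ are linearly independent and orthogonal to $r$.

Then $\theta$ is a strict local minimum.

*Proof.* The conditions are invariant under rescaling, so let $\theta$ be normalized. Let $\theta'$ be a nearby normalized parameter, and let $D$ be the distance between their hidden parts. Primes denote quantities at $\theta'$. Let $E_l$ be the sum of $|z'^l_j|$ over the neurons $j$ of layer $l$ and their pins. Put $S_l=\sum_j\langle g^l_j,h'^l_j\rangle$ and $S_0=0$.

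By (C1) there is $\gamma>0$ with
$$S_l\ge\sum_j\langle\delta^l_j,z'^l_j\rangle+\gamma E_l .$$
By (C2),
$$\sum_j\langle\delta^l_j,z'^l_j\rangle=S_{l-1}+\sum_{j,k}(W'^l-W^l)_{jk}\langle\delta^l_j,h'^{l-1}_k-h^{l-1}_k\rangle=S_{l-1}+O(D^2).$$
By convexity of the loss and (C4),
$$N\big(R(\theta')-R(\theta)\big)\ge\langle r,f'-f\rangle\ge\gamma\sum_lE_l-O(D\|\theta'-\theta\|).$$

By (C3) and normalization, the change of the parameters in layer $l$ is $O(E_l+\|h'^{l-1}-h^{l-1}\|)$. Induction on $l$ gives $D=O(\sum_lE_l)$. So the risk increases if $D>0$ and $\theta'$ is close enough to $\theta$. If $D=0$, then (C4) makes $(a,a_0)$ the minimizer of a strictly convex function. ∎

### 6.2 The template network

Fix integers $w_1,\dots,w_L\ge6d$. The template is a network on $\mathbb R^d$, with coordinates $u$. Layer $l$ has $w_l$ main neurons $Z^l_i$, with outputs $H^l_i=\sigma(Z^l_i)$. Each layer $l\ge2$ also has two tail neurons $T^{l,+}$ and $T^{l,-}$.

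**The first layer.** Its neurons are the functions $u_i-n$, where the knot $n$ ranges over $\{-2,-1,1,3,5,6\}$. For $i=1$ the knots $7,\dots,K$ are added, where $K=6+w_1-6d$. Let $K_i$ be the largest knot of coordinate $i$.

Let $V$ be the span of the affine functions and the $H^1_i$. For $\psi\in V$, let $\mathrm{in}(\psi)$ and $\mathrm{out}(\psi)$ be its affine expressions when all first-layer neurons are inactive, respectively active.

The *central cell* is $(-1,1)^d$. An *arm cell* is obtained by replacing one factor by another of the open intervals cut out by the knots. There are $w_1$ arm cells. Among them, $d$ are *left outer* ($u_i<-2$) and $d$ are *right outer* ($u_i>K_i$). Walking outward along each arm proves the following fact.

> **(V)** If $\psi\in V$ vanishes on the central cell and at one point of each bounded arm cell, then it is a combination of the functions $\sigma(-2-u_i)$ and $\sigma(u_i-K_i)$. Vanishing at a point of an outer cell removes the corresponding term.

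**Lifting affine forms.** Let $\varphi$ and $\chi$ be piecewise linear with knots $-2,-1,1,3,5,6$, and zero outside $[-2,6]$. For $|s|\le1$ let
$$\varphi(s)=s,\quad\chi(s)=1,\quad\varphi(s+4)=s/2,\quad\chi(s+4)=1/2 .$$
Put $A=(\chi(u_1)+\chi(u_2))/2$. An affine form $\lambda(p)=\alpha_1p_1+\alpha_2p_2+\alpha_0$ on the plane lifts to
$$\hat\lambda=\alpha_1\varphi(u_1)+\alpha_2\varphi(u_2)+\alpha_0A\in V .$$

On the central and arm cells, $A\ge\frac12$ and $\hat\lambda=A\,\lambda(P)$, where $P=(\varphi(u_1),\varphi(u_2))/A$. On the central cell, $A=1$ and $P=(u_1,u_2)$. For central $u$, let $u^\sharp$ be obtained by adding $4$ to $u_1$ and $u_2$. Then $\hat\lambda(u^\sharp)=\hat\lambda(u)/2$.

**The forms.** For each $l\ge2$ choose $w_l$ forms $\lambda^l_i$ that sum to zero. Six of them are three opposite pairs, made from a basis of the affine forms. The remaining ones have concurrent zero lines. Apart from the pairs, all these zero lines have different slopes in $(0,\frac1{10})$. All pass very close to the origin.

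The tail forms are
$$\beta^{2,\pm}=\pm p_1+p_2+o^\pm,\qquad\beta^{l+1,\pm}=\beta^{l,\pm}+\frac{1+2(-1)^lp_2}{100L},$$
with tiny offsets $o^\pm$. In the *band* $|p_2|<\frac12$ they increase strictly with $l$.

Choose the offsets and the points of concurrency generically. Then no three among all these lines and the two axes meet, except for the concurrent lines of one layer. Any two main lines cross near the origin, and so do any main line and any tail line.

**The upper layers.** Since $\sigma(s)-\sigma(-s)=s$, every form $\lambda$ is a combination of the positive parts of the six paired forms of layer $l$. Let $[\lambda]_l\in\mathbb R^{w_l}$ be its coefficient vector. The entries of this vector sum to zero. Define
$$\begin{aligned}
Z^2_i&=\hat\lambda^2_i-\varepsilon+v_i,& Z^{l+1}_i&=([\lambda^{l+1}_i]_l+\varepsilon\mathbf 1)\cdot H^l,\\
T^{2,+}&=\hat\beta^{2,+}-\varepsilon-\varepsilon\sigma(-2-u_1),& T^{l+1,\pm}&=\sigma(T^{l,\pm})+[\beta^{l+1,\pm}]_l\cdot H^l,\\
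T^{2,-}&=\hat\beta^{2,-}-\varepsilon-\varepsilon\sigma(u_1-K),&F&=\bar a\cdot H^L .
\end{aligned}$$
Here $v_i\in V$ satisfies $\mathrm{in}(v_i)=\mathrm{out}(v_i)=0$. In the *terminal* version of the template, $\varepsilon\sigma(u_1-K)$ is also subtracted from $T^{2,+}$ and from every $Z^2_i$.

Let $M^{l+1}$ be the weight matrix from $H^l$ to $Z^{l+1}$. For $l\ge2$,
$$M^{l+1}\mathbf 1=\varepsilon w_l\mathbf 1,\qquad(M^{l+1})^{\top}\mathbf 1=\varepsilon w_{l+1}\mathbf 1.\tag{1}$$

**Pins.** First take $\varepsilon=0$ and $v_i=0$. Then $Z^l_i=\hat\lambda^l_i$, and $T^{l,\pm}$ has the sign of $\beta^{l,\pm}(P)$ whenever $P$ is in the band. Call a point *regular* if no template neuron vanishes there. For each neuron, select the following points of its zero set as its pins.

*Layer 1.* Take $d$ affinely independent points of the face along which the knot separates two central or arm cells. Generic points of this face lie on no other zero set, because all higher neurons are strictly monotone in $u_1$ or $u_2$ along it.

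*Layer 2.* Take $d$ affinely independent points of the central cell, with $P$ in the band and on no other line. Add one point of each arm cell. For the arms of coordinates $i\ge3$, the point $P$ is chosen in the same way. For $i\le2$, the function $\varphi$ has a zero in the closure of every interval, so $P$ can be taken near the intersection of the line with an axis.

Now discard the left outer pins of $Z^2_i$ and $T^{2,-}$. Unless the template is terminal, also discard the right outer pins of $Z^2_i$ and $T^{2,+}$.

*Main neurons of layer $l+1\ge3$.* The zero line crosses all main lines of layer $l$ at different points. A combination of the $H^l_i$ that vanishes along it in the central cell therefore has no kinks there, and is a multiple of the neuron. The $H^l_i$ are linearly independent on that cell. So there are $w_l-1$ pins, on no other line, at which the vectors $H^l$ are linearly independent.

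*Tail neurons of layer $l+1\ge3$.* Drop the sign $\pm$ from the notation. Choose $w_l-1$ pins in the same way on the line $\beta^{l+1}=0$, inside the band.

The lines $\beta^l=0$ and $\beta^{l+1}=0$ meet on the boundary of the band. At that point the earlier forms are negative and the later ones are positive. Nearby, $T^{l+1}=\sigma(\beta^l)+\beta^{l+1}$. Take one more pin there, with $\beta^l=-\beta^{l+1}>0$. Since $\beta^{l+1}\ne0$ at this pin, the vectors $H^l$ at the $w_l$ pins form a basis.

**Auxiliary points.** For each sign and each $l=2,\dots,L$, choose a regular central point $q$ in the band with $\beta^{l,\pm}<0<\beta^{l+1,\pm}$. The points $q^\sharp$ are also regular. Finally choose $w_L$ regular central points at which the vectors $H^L$ form a basis.

**Lemma 2.** One can take $\varepsilon>0$ and the $v_i$ arbitrarily small, take $\bar a$ close to $\mathbf 1$, and move the pins slightly along with their neurons, so that the independence properties persist and the following hold.

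1. At each pin exactly one neuron vanishes, and its gradient is nonzero.
2. At a pin of $T^{l,\pm}$, all later tail neurons with the same sign are positive. At a pin of $Z^l_i$, the backpropagated derivative $\partial F/\partial H^l_i$ is nonzero.
3. Near the pins and auxiliary points, $F$ is positive, and is nonconstant on every linear piece.
4. The vectors $c^L=\bar a$ and $c^l=(M^{l+1})^\top c^{l+1}$, for $2\le l<L$, have positive entries.

*Proof.* At $\varepsilon=0$, a neuron has nonzero gradient at its pins, and the only other neuron that can vanish there is its opposite. So the pins move continuously. The sum of two opposite neurons becomes at most $-2\varepsilon$ in layer 2, before the $v_i$ are added. In later layers it becomes $2\varepsilon\mathbf 1\cdot H^{l-1}>0$. This proves 1 when the $v_i$ are much smaller than $\varepsilon$.

The claim about tails in 2 holds by the choice of pins. At a pin of $Z^l_i$ with $l\ge2$, the activation pattern of the later layers does not depend on small $\varepsilon$, and each later layer has an active neuron. For $\bar a=\mathbf 1$, the derivative $\partial F/\partial H^l_i$ is thus a polynomial in $\varepsilon$ with positive leading coefficient. It is nonzero for small $\varepsilon>0$.

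The same argument gives $\partial F/\partial Z^2\ne0$ at the first-layer pins. Every first-layer neuron occurs with nonzero weight in some admissible $v_i$. A generic small choice of the $v_i$ therefore proves 2 for layer 1.

For 3, consider the three differences between the outputs of opposite neurons. Differentiate in one of $u_1,u_2$ that lies in $(-1,1)$ or $(3,5)$. In layer 2, at least two of the three derivatives stay away from zero as $\varepsilon\to0$. Up to $o(1)$, each later layer applies an invertible matrix to these derivatives, and doubles one of them if both members of its pair are active. So $H^L$ is nonconstant on each piece. It is also nonzero. A generic $\bar a$ near $\mathbf 1$ now gives 3.

Property 4 follows from (1), for $\bar a$ close enough to $\mathbf 1$. ∎

### 6.3 The labelled pattern

Put $\bar a_0=\Psi^{-1}(\mathbb Ey)$. Multiply $\bar a$ by a small positive number, so that near all pins and auxiliary points
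$$r_+(u):=\Psi(\bar a_0+F(u))-y_->0,\qquad r_-(u):=\Psi(\bar a_0+F(u))-y_+<0 .$$

**Signals.** Let $\nu$ be a finitely supported signed measure on pins and regular points, orthogonal to $H^L$. Define measures $\bar g$ and $\bar\delta$ for each template neuron, from the top down:
$$\bar g^L_i=\bar a_i\nu,\quad\bar g^l=(M^{l+1})^\top\bar\delta^{l+1},\qquad\bar g^{L,\pm}=\nu,\quad\bar g^{l,\pm}=\bar\delta^{l+1,\pm}.$$
Set $\bar\delta=\bar g$ where the neuron is positive, and $\bar\delta=0$ where it is negative. At its pins, set $\bar\delta=\bar g/2$ in layers 1 and 2. In a layer $l\ge3$, use the unique values that make $\bar\delta$ orthogonal to $H^{l-1}$.

For a tail neuron these values exist because the pins give a basis. A main neuron has one pin fewer, but one equation holds automatically: $\langle\bar\delta^l_i,Z^l_i\rangle=\langle\bar g^l_i,H^l_i\rangle=0$. All signals are linear in $\nu$.

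**The stencils.** For each pin $p$, choose $r_p\in\{r_+(p),r_-(p)\}$. It is taken positive at a tail pin, and with the sign of $\partial F/\partial H^l_i$ at a pin of $Z^l_i$. Choose a short vector $v$ transversal to the zero set, so that no other neuron vanishes on the segment $[p-2v,p+2v]$. Put
$$S^\pm_p=\tfrac12\mathbf e_p-\mathbf e_{p\pm v}+\tfrac12\mathbf e_{p\pm2v},\qquad\nu_0=\sum_pr_p(S^+_p+S^-_p).$$

Each $S_p^\pm$ is orthogonal to $V$ and to all $H^l$. If $\nu_0$ is backpropagated with $\sigma'(0)=\frac12$, every signal is a combination of the $S_p^\pm$. By uniqueness, these are the signals of $\nu_0$. They have total mass zero. By Lemma 2, each neuron has $\bar\delta=\bar g/2>0$ at its own pins.

**A correction for the biases.** Let $\nu_1=\sum_q(\mathbf e_q-2\mathbf e_{q^\sharp})$. At $\varepsilon=0$ each term is orthogonal to all $H^l$ with $l\ge2$. For $l\ge3$, the signal $\bar\delta^{l,\pm}$ of $\nu_1$ is then the sum of the terms with $\beta^{l,\pm}(q)>0$. Each term has mass $-1$. The number of these terms is at least one, increases strictly with $l$, and is less than the total number of terms.

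For $\varepsilon>0$, restore orthogonality to $H^L$ by adding weights $o(1)$ at the last $w_L$ auxiliary points. The masses of the tail signals in layers $l\ge3$ change by $o(1)$, since the linear systems defining them converge to nonsingular ones. Assume that $\varepsilon$ was chosen to make these changes less than $\frac14$.

Set $\nu=\nu_0+\mu\nu_1$ with $\mu>0$ small. Let $-n^{l,\pm}$ be the mass of $\bar\delta^{l,\pm}$, and let $-n^{L+1,\pm}$ be the mass of $\nu$. Then:

- **(S1)** Each neuron has $0<\bar\delta<\bar g$ at its pins, with a margin independent of $\mu$.
- **(S2)** For $l\ge3$, the signals $\bar\delta^l$ are orthogonal to $H^{l-1}$. The signals $\bar\delta^2$, $\bar g^1$ and $\bar\delta^1$ have norm $O(\mu)$ as functionals on $V$.
- **(S3)** For $3\le l\le L$, one has $n^{l,\pm}\ge\mu/2$ and $n^{l+1,\pm}-n^{l,\pm}\ge\mu/2$.

It remains to produce these weights from the two available labels.

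**Lemma 3.** Let $Q$ be a ball on which $F$ is affine and nonconstant, and on which $r_-<0<r_+$. Every vector of $\mathbb R^{d+1}$ is a nonempty finite sum of vectors $r_\pm(u)(1,u)$ with $u\in Q$.

*Proof.* Let $\Sigma$ be the set of such sums. Finitely many generators positively span $\mathbb R^{d+1}$. Rounding coefficients shows that every vector is within a bounded distance of $\Sigma$.

The derivatives of $u\mapsto r_+(u)(1,u)$, taken over all $u\in Q$, span $\mathbb R^{d+1}$. Otherwise $r_+\psi$ would be constant for a nonzero affine function $\psi$. Extend $F$ affinely, so that this identity holds everywhere by analyticity. A constant $\psi$ makes $F$ constant, and a nonconstant $\psi$ has a zero and forces $r_+=0$. Both are impossible.

By the submersion theorem, $\Sigma$ contains a ball, say with centre $v$ and radius $\rho$. It then contains the ball with centre $nv$ and radius $n\rho$ for every $n\ge1$. Given a target $w$, approximate $w-nv$ by an element of $\Sigma$ and take $n$ large. ∎

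Place one point at each pin, with the label that gives residual $r_p$. By Lemma 3, replace every other stencil point and every auxiliary point by nearby labelled points, whose residuals have the same sum and first moments as $\nu$ has there. All template neurons are affine near these points, so (S1)–(S3) are unchanged.

The resulting finite labelled set is the *pattern*. From now on $\nu$ denotes its residuals. They are orthogonal to $H^L$, and the functions $H^L_i$ are linearly independent on the pattern.

### 6.4 Finding copies of the pattern

Put $B=\lfloor m/(6d)\rfloor$ and split each layer as evenly as possible into $B$ parts. This divides the network into $B$ *blocks*, with widths between $6d$ and $12d\Lambda+1$. Only finitely many templates are therefore needed. One block uses a terminal template.

The number $\mu$ is fixed first, and then a much smaller $\eta>0$. Constants in $O(\cdot)$ never depend on $\eta$, $B$ or $N$. Those in $O(\mu)$ do not depend on $\mu$.

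Choose an open box $I\times\Xi\subset O$, with $I\subset\mathbb R$. Let $\xi=(\xi_2,\dots,\xi_d)$ be an affine rescaling of $(x_2,\dots,x_d)$, such that $\xi(\Xi)$ contains $(u_2-u_1,\dots,u_d-u_1)$ for all pattern points $u$. For $\tau\in I$ use the local coordinates
$$t=N(x_1-\tau),\qquad u=(t,t+\xi_2,\dots,t+\xi_d).$$

The *zone* of $\tau$ is the set $\{|t|<K_0(1+|\xi|)\}$. The constant $K_0$ is large enough that the zone contains all pattern points and $K_0\ge10K$ for all templates. Say that $\tau$ carries a *copy* if the samples in its zone correspond bijectively to the pattern points, with errors less than $\eta$ in $u$ and in the label.

**Lemma 4.** For each pattern and each closed subinterval of $I$ of positive length, there is $c'>0$ such that, with probability tending to one, the subinterval contains $c'N$ centres of copies at mutual distance at least $1/(\eta N)$.

*Proof.* By Fubini's theorem, the probability that $x$ lies in the zone of $\tau$ has integral $O(1/N)$ over $\tau$. Hence this probability is $O(1/N)$ on at least half of the subinterval. Choose order $N$ separated candidates from that half.

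Let the pattern have $n$ points. By Assumption 1, a sample matches a given pattern point with probability at least $p'/N$, where $p'=p'(\eta)>0$. Each candidate therefore carries a copy with probability at least
$$\binom Nn(p'/N)^n\big(1-O(1/N)\big)^N,$$
which is bounded below.

A sample lies in $O(1+|\xi|)$ candidate zones. The Efron–Stein inequality thus bounds the variance of the number of copies by $O(N)$. Chebyshev's inequality finishes the proof. ∎

Give the templates disjoint subintervals, with the terminal ones furthest to the right. Work on the event that Lemma 4 holds for all of them and that the mean label is within $\eta$ of $\mathbb Ey$.

For small $c$ one has $B/N\le\eta$, and two copies can be reserved for each block. Choose one of the two for each block, and number the blocks $1,\dots,B$ from left to right. Block $B$ is terminal. Successive local coordinates satisfy $t_{k+1}=t_k-\Delta_k$, with $\Delta_k\ge1/\eta$. Let $J$ be the set of samples outside the chosen zones.

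### 6.5 Constructing the weights

Let $j$ be a neuron of block $s$ in layer $l\ge2$. It is assigned the pins of its main neuron in copy $s$, those of $T^{l,+}$ in every copy $k>s$, and those of $T^{l,-}$ in every copy $k<s$. It will vanish exactly at the corresponding samples, and it will have the following form:
$$z^l_j=\begin{cases}Z^l_j+O(\eta)&\text{on copy }s,\\[2pt]\rho^+_j\,\omega^+_{s+1}\cdots\omega^+_k\;\tilde T^{l,+}_k&\text{on copy }k>s,\\[2pt]\rho^-_j\,\omega^-_{s-1}\cdots\omega^-_k\;\tilde T^{l,-}_k&\text{on copy }k<s.\end{cases}\tag{2}$$

Here $\tilde T^{l,\pm}_k=T^{l,\pm}+O(\eta)$ and $0<\omega^\pm_k=O(\eta)$. These depend on the layer but not on $j$. On each block, the vectors $\rho^\pm$ equal $\bar\rho\mathbf 1+O(\eta)$, where $\bar\rho>0$ depends only on the template and the layer.

The weights will satisfy
$$W^l_{ss}=M^l+O(\eta),\qquad\|W^l_{sk}\|\le(O(\eta))^{|k-s|}\quad(k\ne s),\tag{3}$$
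where the subscripts denote blocks. In particular, $W^l$ is block diagonal up to an error whose absolute row sums and column sums are $O(\eta)$.

**Layer 1.** Perturb each function $u_i-n$ of block $k$ by $O(\eta)$ so that it vanishes at its $d$ pin samples. Outside the zone of copy $k$ it has the sign of $t_k$.

Let $V_k$ be the corresponding perturbation of $V$. An affine function of $h^1$ is the same as a sequence $\psi_k\in V_k$ such that $\mathrm{in}(\psi_1)$ is constant and $\mathrm{in}(\psi_{k+1})=\mathrm{out}(\psi_k)$ as functions of $x$. It equals $\psi_k$ on copy $k$. On the samples of $J$ between copies $k$ and $k+1$, it equals $\mathrm{out}(\psi_k)$.

**Layer 2.** By (V), the pins in copy $B$ determine $\tilde T_B^{2,+}\in V_B$ up to scale. Choose it $O(\eta)$-close to $T^{2,+}$.

Suppose $\tilde T^{2,+}_{k+1}$ has been constructed. The coefficients of its incoming piece are within $O(\eta)$ of those of $\varepsilon(t_{k+1}+1)$. In the coordinates of copy $k$, the coefficients of
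$$e^+_k:=\mathrm{in}(\tilde T^{2,+}_{k+1})/\Delta_k$$
are therefore within $O(\eta)$ of those of the constant $-\varepsilon$.

Define $\tilde T^{2,+}_k\in V_k$ by its $w_1$ pin equations and the condition $\mathrm{out}(\tilde T_k^{2,+})=e_k^+$. This square system is an $O(\eta)$ perturbation of the one solved by $T^{2,+}$, which is nonsingular by (V).

Construct $\tilde T^{2,-}_k$ symmetrically, from left to right. Its incoming piece is $e^-_k=\mathrm{out}(\tilde T^{2,-}_{k-1})/\Delta_{k-1}$, starting from $e^-_1=-\varepsilon$.

For a neuron of block $s$, determine $\psi_s$ by its pins, by $\mathrm{in}(\psi_s)\in\mathbb Re^-_s$, and by $\mathrm{out}(\psi_s)=e^+_s$. For $s=B$, replace the last condition by a normalization of scale. Again (V) gives a solution $O(\eta)$-close to the main neuron. Continue it in both directions by multiples of the tails. This proves (2) and (3) for $l=2$, with $\bar\rho=1$.

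Every second-layer neuron is negative on $J$. Between two copies it is a positive multiple of $\mathrm{in}(\tilde T^{2,+}_{k+1})$ or of $\mathrm{out}(\tilde T^{2,-}_k)$. These functions equal $\varepsilon(t+1)$ and $-\varepsilon(t-K+1)$ in the respective coordinates, up to $O(\eta)(1+|t|+|\xi|)$. They are negative on the relevant side of the zone. To the left of copy 1 the neuron is a negative constant. To the right of copy $B$ it is negative because of the terminal modification.

**Layers $l+1\ge3$.** Set the biases to zero, so that these layers vanish on $J$. Let $\psi_k$ be the weights of the new neuron on block $k$. By (2), its preactivation on copy $k$ is
$$\alpha^+_k\sigma(\tilde T^{l,+}_k)+\psi_k\cdot h^l_{(k)}+\alpha^-_k\sigma(\tilde T^{l,-}_k).$$
The subscript $(k)$ denotes block $k$. The amplitudes satisfy $\alpha^+_1=\alpha^-_B=0$ and
$$\alpha^\pm_{k\pm1}=\omega^\pm_{k\pm1}\big(\alpha^\pm_k+\psi_k\cdot\rho^\pm_{(k)}\big).\tag{4}$$

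*Claim.* For $k\ge2$ and any value of $\alpha^+_k$, the equations at the pins of $T^{l+1,+}$ in copies $k,\dots,B$ have a solution $\psi_k,\dots,\psi_B$. It is linear in $\alpha_k^+$ and satisfies
$$\psi_k=\alpha^+_k\big([\beta^{l+1,+}]_l+O(\eta)\big),\qquad\alpha^-_{k-1}=O(\eta)\alpha^+_k .$$

This follows by downward induction on $k$. By the induction hypothesis and (4), $\alpha^-_k$ is a linear function of $(\alpha_k^+,\psi_k)$ with coefficients $O(\eta)$. The equations on copy $k$ are therefore an $O(\eta)$ perturbation of
$$\alpha_k^+\sigma(T^{l,+})+\psi_k\cdot H^l=0\quad\text{at the pins}.$$
The unique solution of this system is $\alpha_k^+[\beta^{l+1,+}]_l$. Then (4) gives the bound on $\alpha^-_{k-1}$.

The entries of $[\beta^{l+1,+}]_l$ sum to zero, so (4) also gives $\alpha^+_{k+1}=\omega^+_{k+1}(1+O(\eta))\alpha^+_k$. This defines the new positive decay factors. The factor $\omega_2^+$ is kept unchanged. The same argument applies on the left.

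Substitute both solutions into the equations on the neuron's own copy $s$. The amplitudes $\alpha_s^\pm$ become linear functions of $\psi_s$ with coefficients $O(\eta)$. So the main pin equations have a solution $\psi_s=M^{l+1}_{j,\cdot}+O(\eta)$. By (1) and (4), the new factors $\rho_j^\pm$ equal $\varepsilon w_l\bar\rho+O(\eta)$. This proves (2) and (3) for layer $l+1$.

**The output layer.** Consider the equations $\langle r,h^L_j\rangle=0$ for all $j$, and $\frac1N\sum_ir_i=0$. Start with $a=\bar a$ on each block and $a_0=\bar a_0$. At this point $r=\nu+O(\eta)$ on every copy, and all equations hold up to $O(\eta)$.

In the maximum row sum norm, the Jacobian is within $O(\eta)$ of a bounded block triangular matrix. Its diagonal blocks are weighted Gram matrices of $H^L$ on the patterns, and the number $\Psi'(\bar a_0)$. Its only other nonzero entries are in the column of $a_0$. So its inverse is bounded independently of $B$. By (2), the second derivatives are also bounded in the maximum norm.

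The contraction mapping theorem gives a solution within $O(\eta)$ in that norm. Since $h^L=0$ on $J$, condition (C4) holds.

### 6.6 Verifying the certificate

By (2), every neuron has the sign of its template at each sample of a copy that is not one of its assigned pins. In layers $l\ge3$, the merged sample $*$ is one more pin.

**Rigidity.** Fix a neuron of block $s$ in layer $l\ge2$. Let $\mathcal U$ be the space of affine functions of $h^1$ if $l=2$, and of linear functions of $h^{l-1}$ if $l\ge3$. Describe $\psi\in\mathcal U$ by its pieces $\psi_k$ as above, with coefficient norms $\|\psi_k\|$.

Fix a linear functional $\kappa$ of $\psi_s$ that is nonzero on the main template neuron. Then
$$\sum_k\|\psi_k\|\le C_1\Big(|\kappa(\psi_s)|+\sum_{\text{assigned pins }p}|\psi(p)|\Big),\tag{5}$$
where $C_1$ is independent of $B$, $\mu$ and sufficiently small $\eta$.

For $l\ge3$, this follows from the independence of the vectors $H^{l-1}$ at the pins. Indeed, by (2), the effects of blocks on copies other than their own sum to $O(\eta)\sum_k\|\psi_k\|$.

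For $l=2$, let $\pi_k$ be the contribution of copy $k$ to the bracket in (5). For $k<B$, let $G_k$ be the gradient of $\mathrm{out}(\psi_k)$ in $(t,\xi)$, and let $s_k$ be its $t$-component. Put $G_0=G_B=0$. Comparing the values of this affine function at the origins of the two copies gives
$$|s_k|\le O(\eta)(\|\psi_k\|+\|\psi_{k+1}\|).$$

By (V), an element of $V$ that vanishes at the pins of $T^{2,+}$ has its incoming piece proportional to $t+1$. For $k\ge s$ this implies
$$|G_k|\le C_2(\pi_{k+1}+|s_k|)+O(\eta)\|\psi_{k+1}\| .$$
For $k<s$ the symmetric bound holds, with $\pi_k$ and $\psi_k$. Finally, (V) gives
$$\|\psi_k\|\le C_2(\pi_k+|G_{k-1}|+|G_k|).$$
Sum these inequalities and absorb the $O(\eta)$ terms to obtain (5).

Inequality (5) proves (C3) for $l\ge2$. When $l\ge3$, the pin $*$ first forces the bias to vanish. For $l=1$, condition (C3) follows from affine independence of the pins.

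The number of assigned pins is $\dim\mathcal U-1$. So evaluation at the pins is a bijection from $\{\kappa=0\}$ onto all vectors of pin values. By duality, (5) has the following consequence.

> **(D)** Let $\tilde\delta$ be a vector on the samples of the copies. Suppose that $\langle\tilde\delta,z^l_j\rangle=0$ and $|\langle\tilde\delta,\psi\rangle|\le e\sum_k\|\psi_k\|$ for all $\psi\in\mathcal U$. Then $\tilde\delta$ can be made orthogonal to $\mathcal U$ by changing each pin value by at most $C_1e$.

**Layers $l\ge3$.** For a neuron $j$ of block $s$, define its *model signals* as follows. On copy $s$ they are $(\bar g^l_j,\bar\delta^l_j)$. On the copies to its right and left they are $c^l_j(\bar g^{l,\pm},\bar\delta^{l,\pm})$, where $c^l_j>0$ comes from Lemma 2 for the template of block $s$.

It will be shown by downward induction that the actual signals can be chosen within $O(\eta)$ of the model signals at every sample of the copies. This holds for $g^L_j=a_jr$.

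Given $g^l_j$, let $\tilde\delta$ equal $g^l_j$ where the neuron is positive, zero where it is negative, and the model value at its assigned pins. Then
$$\langle\tilde\delta,z^l_j\rangle=\langle g^l_j,h^l_j\rangle=0,$$
by (C2) for the next layer, or by (C4). By (S2) and (2), statement (D) applies with $e=O(\eta)$. This defines $\delta^l_j$ on the copies.

Choose $\delta^l_j(*)$ so that the entries of $\delta_j^l$ sum to zero. Since $h^{l-1}(*)=0$, condition (C2) holds. By (3) and the recursion for $c^l$, the signals $g^{l-1}$ are again within $O(\eta)$ of their models.

Property (S1) gives (C1) at the assigned pins. At $*$, use the fact that both $\delta^l_j$ and $g^l_j$ sum to zero:
$$\delta^l_j(*)=c^l_j\sum_{k\ne s}n^{l,\pm}_k+O(1+\eta B),\qquad g^l_j(*)=c^l_j\sum_{k\ne s}n^{l+1,\pm}_k+O(1+\eta B).$$
Here $n_k$ refers to the template of copy $k$, and the sign is that of $k-s$. By (S3), one has $0<\delta^l_j(*)<g^l_j(*)$ once $\eta$ is small and $B$ exceeds a constant.

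**Layer 2.** Set $\delta^2_j(*)=0$ and apply (D) in the same way. By (S2), the corrections at the pins are $O(\mu)+O(\eta)$, which is within the margin in (S1). Here $\mathcal U$ contains the constants. So (C1) and (C2) hold.

**Layer 1.** Let $j$ belong to block $s$. By (3), $g^1_j=\bar g^1_j+O(\eta)$ on copy $s$, apart from additional errors $O(\mu)$ at the second-layer pins. The number of those pins does not depend on $\mu$. Also $g^1_j(*)=0$.

The neuron is inactive on earlier copies and active on later ones. For an affine function $\psi$, let $\Phi(\psi)$ be the sum of $g^1_j\psi$ over the later copies. For every first-layer neuron $i$ of block $s$, condition (C2) for layer 2 gives
$$0=\langle g^1_j,h^1_i\rangle=\sum_{\text{copy }s}g^1_jh^1_i+\Phi(z^1_i).$$
The sum over copy $s$ is $O(\mu)+O(\eta)$ by (S2). The functions $z^1_i$ span the affine functions, with bounded coefficients in the coordinates of copy $s$. Hence $\Phi$ has norm $O(\mu)+O(\eta)$ in those coordinates.

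Define $\tilde\delta$ as before. It is orthogonal to $z^1_j$. By (S2) and the bound on $\Phi$, it has norm $O(\mu)+O(\eta)$ on affine functions. A correction of that size at its $d$ affinely independent pins gives (C2), and (S1) gives (C1).

### 6.7 Proof of Theorem 1

By Lemma 1, the constructed parameter is a strict local minimum. Its prediction equals $a_0$ on $J$. On the $O(B)$ remaining samples, both predictions and labels are bounded. Therefore $R(\theta)\ge R_{\rm const}-O(B/N)$.

Since $F>0$ on the pattern, the prediction exceeds $a_0$ on every sample of the chosen copies. The $2^B$ choices of copies thus give different prediction vectors. ∎

### 6.8 Proof of Theorem 2

**(a)** By [9, Theorem 3.1], two hidden ReLU layers with $4\lfloor m_1/4\rfloor\lfloor m_2/4\rfloor\ge N$ can take any prescribed values in $[-1,1]$ on $N$ distinct inputs. Further layers can pass these values on, and the output layer can scale them. Hence $\inf R=0$ for large $N$. In contrast, $R_{\rm const}$ converges to a positive constant. After decreasing $c$, the minima of Theorem 1 have positive risk.

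Let $\theta$ be one of them, normalized. Take a small closed ball $U$ around it in the set of normalized parameters. Then $R>R(\theta)$ on $U\setminus\{\theta\}$, and $R\ge R(\theta)+\gamma$ on $\partial U$ for some $\gamma>0$.

By (C1), every hidden neuron has a nonzero outgoing weight, and this persists on $U$. Consider a bounded sequence of rescalings of points of $U$. Its scale factors are bounded above, by induction from the input. They are bounded away from zero, by induction from the output. So the set of all rescalings of $U$ is closed, and a path can leave it only through a rescaling of $\partial U$.

It follows that the component of $\{R\le R(\theta)\}$ containing $\theta$ consists of the rescalings of $\theta$. It is a spurious valley. Moreover, a path of non-increasing risk that starts close enough to $\theta$ never reaches a rescaling of $\partial U$. Its risk therefore stays at least $R(\theta)$.

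**(b)** In each hidden layer, the vectors $\mathbf 1,h^l_1,\dots,h^l_{m_l}\in\mathbb R^N$ are linearly dependent. Some neuron is therefore an affine combination of the others on the sample. Its outgoing weights can be moved to zero without changing any preactivation or prediction.

Do this in layers $1,\dots,L-1$. Then move the incoming weights of the freed neurons so that they form a chain, carrying a positive affine function $t(x)$ that is injective on the sample. The predictions do not change.

The vectors $\sigma(t-\tau)$, for $\tau\in\mathbb R$, span $\mathbb R^N$ together with $\mathbf 1$. As long as $\mathbf 1$ and the last hidden layer do not span $\mathbb R^N$, free a redundant neuron of that layer and turn it into such a vector outside the span. After finitely many steps the span is $\mathbb R^N$.

Finally, move the output weights along a segment to a point whose risk is no larger than the current risk and is arbitrarily close to the infimum. By convexity, this segment stays in the original sublevel set. ∎

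## 7 Conclusion

For noisy data in fixed dimension, deep ReLU networks of fixed depth interpolate at width of order $\sqrt N$, but lose their spurious valleys only at width of order $N$. Between these widths there are exponentially many strict local minima, whose risk is close to that of a constant predictor. Successful training in this range cannot be explained by the absence of traps, or by all traps having low risk.

Several questions remain. The proof does not control the dependence of $c$ on the dimension and the depth. It uses the flat half of the ReLU, so it does not cover the leaky ReLU. It also does not estimate how likely gradient descent from a standard initialization is to meet these valleys.
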